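\documentclass[review,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{propo}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{center}
{\Large A Short Proof of Finite Time Pinning Synchronization\\
with a Single Nonlinear Controller}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.}
We give a short proof of a theorem of Chen, Lu and Liu on directed networks
with normalized coupling and one pinned node. If the pinned node reaches every
node, the node dynamics satisfy a Lipschitz bound, and the gain is large enough
for the given initial error, then the network reaches the target trajectory in
finite time. The proof examines only the node with the largest weighted error.
The input of this node cannot vanish before synchronization, so the
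singularity of the coupling plays no role. One estimate covers the
discontinuous algorithm, the continuous algorithm, and the discontinuous
algorithm for heterogeneous nodes with bounded mismatch.

\section{Introduction}

A linearly coupled network of $m$ identical systems has the form
\begin{align*}
\dot{x}_i(t)=f(x_i(t))+c\sum_{j=1}^{m}a_{ij}x_j(t),\qquad
x_i(t)\in\mathbb{R}^n,\quad i=1,\dots,m.
\end{align*}
Pinning control seeks to steer every node to a prescribed solution $s(t)$,
$t\ge0$, of
\begin{align}\label{target}
\dot{s}(t)=f(s(t)),
\end{align}
although only a few nodes observe $s(t)$. When node $1$ is the only observer,
the inputs available to the nodes are
\begin{align}\label{input}
y_1=\sum_{j=1}^{m}a_{1j}x_j-\varepsilon(x_1-s),\qquad
y_i=\sum_{j=1}^{m}a_{ij}x_j,\quad i=2,\dots,m,
\end{align}
with $\varepsilon>0$. For suitable $c$, the linear feedback $cy_i$ gives
exponential convergence \cite{Pin07}.

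Convergence in finite time calls for non-Lipschitz feedback; see
\cite{Cortes,Xiao} for consensus and \cite{LiuChen,LLC} for pinning. Chen, Lu
and Liu \cite{CLL} proposed the algorithm
\begin{align}\label{model}
\dot{x}_i(t)=f(x_i(t))+c\,\frac{y_i(t)}{\|y_i(t)\|_1^{\alpha}},
\qquad i=1,\dots,m,
\end{align}
which is discontinuous for $\alpha=1$ and continuous for $0<\alpha<1$. Their
main theorem asserts finite time synchronization on directed graphs, under a
Lipschitz bound on $f$ and for large $c$. Their argument, the only earlier one
we know for this theorem, takes the $y_i$ as new coordinates and
differentiates $\sum_i\theta_i\|y_i\|_1$. It uses M-matrix theory for the
weights $\theta_i$, and an equivalence of norms to transfer the Lipschitz
bound to the new coordinates. For $\alpha<1$ it also uses an inequality for
sums of powers and a quoted stability lemma. The computation divides by every
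$\|y_j\|_1$, so motion along a surface $y_j=0$ needs a further argument
(Remark \ref{sliding}).

Lyapunov functions of maximum type have been used for related systems with
$f=0$. The closest work is that of Wei et al.\ \cite{Wei} on undirected
graphs. They prove that balls are invariant by differentiating the largest norm
of a node state at a maximizing node with nonzero input. Their finite time
convergence comes from a second function, built from the symmetric Laplacian.
For scalar agents, G\'omez-Guti\'errez et al.\ \cite{Gomez} combine
$\max_ix_i-\min_ix_i$ with LaSalle's principle and homogeneity. Weighted
maximum norms are also a standard tool for neural networks and monotone systems
\cite{ChenAmari,Coogan}.

This suggests a question:

Does the theorem of \cite{CLL} follow from the equation of just one node at
each instant, in the original coordinates?

We show that it does. With suitable weights, the input of the node with the
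largest weighted error is nonzero and pushes that error down at a definite
rate. This single observation replaces the change of coordinates, the
equivalence of norms and the summation over nodes, and it makes any analysis of
sliding motion unnecessary. The weights are explicit, and the proof uses no
outside result beyond the calculus of absolutely continuous functions.

\section{Basic concepts and notation}

Throughout, $\|v\|=\|v\|_1=\sum_{k=1}^n|v^k|$ for $v\in\mathbb{R}^n$. Thus
$\|v\|$ is the maximum of $\sigma^Tv$ over the sign vectors
$\sigma\in\{-1,1\}^n$.

\begin{Definition}
A coupling matrix $A=(a_{ij})_{i,j=1}^m$ has nonnegative off-diagonal entries
and zero row sums. Its graph has an edge $j\to i$ when $a_{ij}>0$. The pinned
matrix $\tilde A=(\tilde a_{ij})$ is obtained by subtracting $\varepsilon>0$
from $a_{11}$. The network is rooted at node $1$ if every node can be reached
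from node $1$ along a directed path.
\end{Definition}

In terms of the errors $z_i=x_i-s$, the inputs (\ref{input}) are
\begin{align*}
y_i=\sum_{j=1}^m\tilde a_{ij}z_j,\qquad i=1,\dots,m.
\end{align*}

\begin{Definition}\label{solution}
A solution of (\ref{model}) is a locally absolutely continuous function $x(t)$
such that, for each $i$, the $i$-th equation holds at almost every $t$ with
$y_i(t)\ne0$.
\end{Definition}

No equation is imposed on node $i$ when $y_i=0$. The results therefore hold
under every convention for $0/0$ and, for continuous $f$, for all Filippov
solutions.

We assume that the network is rooted at node $1$. This assumption is implicit
in \cite{CLL}, which works with numbers $\theta_i>0$ such that
$\sum_i\theta_i\tilde a_{ij}<0$ for all $j$. Indeed, let $S$ be the set of
nodes not reached from node $1$. The sum $\sum_{j\in S}\tilde a_{ij}$ is zero
for $i\in S$ and nonnegative for $i\notin S$. Hence
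$\sum_{j\in S}\sum_i\theta_i\tilde a_{ij}\ge0$, which forces $S=\emptyset$. The
condition $\operatorname{rank}A=m-1$ alone would not suffice: for $m=2$,
$a_{12}=1$, $a_{21}=0$, node $2$ receives no input.

\begin{propo}\label{weights}
If the network is rooted at node $1$, there are positive numbers
$w_1,\dots,w_m,\gamma,K$ such that
\begin{align}\label{w}
\sum_{j=1}^m\tilde a_{ij}w_j\le-\gamma w_i,\qquad
\sum_{j=1}^m|\tilde a_{ij}|w_j\le K,\qquad i=1,\dots,m.
\end{align}
\end{propo}

This fact is classical. We verify it with geometric weights, of the kind used
for Markov decision problems in \cite{Tseng}.

\noindent{\bf Proof}~~Regard the target as a node $0$, with
$a_{10}=\varepsilon$ and $a_{i0}=0$ for $i\ge2$. Let $d_i\le m$ be the length
of a shortest path from $0$ to $i$. Let $a$ be the smallest edge weight,
$D=\max_i|\tilde a_{ii}|$, and $q=a/(2D)\le1/2$. Put $w_i=1-q^{d_i}$, so that
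$w_0=0$ and $1/2\le w_i<1$ for $i\ge1$. Each node $i\ge1$ receives an edge from
a node at distance $d_i-1$, and so
\begin{align*}
\sum_{j=1}^m\tilde a_{ij}w_j
=\sum_{\substack{0\le j\le m\\ j\ne i}}a_{ij}(q^{d_i}-q^{d_j})
\le Dq^{d_i}-aq^{d_i-1}=-Dq^{d_i}.
\end{align*}
Take $\gamma=Dq^m$ and $K=2D$. \qed

From now on, fix any positive $w_i,\gamma,K$ satisfying (\ref{w}), and measure
the error by
\begin{align*}
V(t)=\max_{1\le i\le m}\frac{\|z_i(t)\|}{w_i}.
\end{align*}

\section{Finite time synchronization by the discontinuous and continuous
algorithms}

In this section we treat both algorithms together. The case $\alpha=1$ below is
Theorem 1 of \cite{CLL}, and the case $\alpha<1$ is its continuous version.

\begin{theorem}\label{main}
Let the network be rooted at node $1$ and let $0<\alpha\le1$. Let $x(t)$,
$t\ge0$, be a solution of (\ref{model}) with
$\|f(x_i(t))-f(s(t))\|\le L\|x_i(t)-s(t)\|$ for all $i$ and $t$, where $L>0$.
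If $c$ is so large that
\begin{align*}
\beta:=c\gamma K^{-\alpha}>LV(0)^{\alpha},
\end{align*}
then $x_i(t)=s(t)$ for all $i$ and all
\begin{align}\label{time}
t\ge T:=\frac{1}{\alpha L}\ln\frac{\beta}{\beta-LV(0)^{\alpha}}.
\end{align}
\end{theorem}

\noindent{\bf Proof}~~{\bf Firstly}, we estimate $\dot V$. The function $V$ is
the maximum of the finitely many functions $\sigma^Tz_i/w_i$, so it is locally
absolutely continuous. At almost every $t>0$, therefore, $V$, $x$ and $s$ are
differentiable, (\ref{target}) holds, and (\ref{model}) holds at each node with
nonzero input. Fix such a $t$ with $V(t)>0$, and choose $i$ and
$\sigma\in\{-1,1\}^n$ attaining the maximum at time $t$. Then
\begin{align}\label{touch}
\sigma^Tz_j(\tau)\le w_jV(\tau)\ \text{ for all }j,\tau,
\quad\text{with equality at }(j,\tau)=(i,t).
\end{align}
Take $\tau=t$, multiply by $\tilde a_{ij}$ and sum over $j$. The only negative
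coefficient is at $j=i$, where equality holds. With (\ref{w}) and
$\|z_j\|\le w_jV$, we get
\begin{align}\label{inward}
\sigma^Ty_i\le-\gamma w_iV<0,\qquad \|y_i\|\le KV.
\end{align}
In particular $y_i\ne0$, so the $i$-th equation of (\ref{model}) holds at $t$.
By (\ref{touch}) again, $w_iV-\sigma^Tz_i$ has a minimum at $t$, so its
derivative vanishes there. Hence
\begin{align}\label{key}
\dot V=\frac{\sigma^T\dot z_i}{w_i}
=\frac{\sigma^T(f(x_i)-f(s))}{w_i}+\frac{c\,\sigma^Ty_i}{w_i\|y_i\|^{\alpha}}
\le LV-\beta V^{1-\alpha}.
\end{align}

{\bf Secondly}, we integrate this inequality in the usual way (compare
\cite{LiuChen}). Put $W(t)=e^{-\alpha Lt}(\beta-LV(t)^{\alpha})$. On an
interval where $V>0$, the function $W$ is locally absolutely continuous, and
(\ref{key}) says that $\dot W\ge0$ almost everywhere. So $W$ is nondecreasing
on the closure of that interval.

Suppose $V(t)>0$, so that $W(t)<\beta e^{-\alpha Lt}$. If $V$ had a zero before
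$t$, the last such zero $\tau$ would give
$W(t)\ge W(\tau)=\beta e^{-\alpha L\tau}$, a contradiction. Thus $V>0$ on
$[0,t]$, and
\begin{align*}
\beta-LV(0)^{\alpha}=W(0)\le W(t)<\beta e^{-\alpha Lt}.
\end{align*}
This means $t<T$. \qed

\begin{remark}
The gain must in general depend on the initial error. Take $m=1$, $f(x)=Lx$,
$s=0$, $w_1=1$ and $\gamma=K=\varepsilon$. Then (\ref{key}) is an equality. For
$V(0)>0$, synchronization occurs exactly when $\beta>LV(0)^\alpha$, and it
occurs at time $T$. For general networks we do not claim that the constants
are optimal.
\end{remark}

\begin{remark}
The proof applies on any interval $[0,t_*)$ of existence, and $W(t)\ge W(0)>0$
gives $V(t)\le V(0)$ there. For a measurable, locally bounded right-hand side,
Filippov solutions exist locally and can be continued while they stay bounded
\cite{Filippov}. So if $f$ is $L$-Lipschitz and $c$ is as in Theorem
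\ref{main}, solutions exist for all $t\ge0$.
\end{remark}

\begin{remark}\label{sliding}
The inputs of the other nodes can vanish on whole intervals. Let $n=1$, $m=2$,
$\alpha=1$, $f=0$, $s=0$ and $a_{12}=a_{21}=\varepsilon=1$. Then
$x(t)=(1-ct/2)(1,2)^T$, $0\le t<2/c$, is a Filippov solution with
$y_1\equiv0$. In the notation of \cite{CLL}, one may take $\theta=(2/5,3/5)$
and $\theta^\star=1/6$. The function $U=\sum_i\theta_i|y_i|$ tends to zero with
slope $-3c/10$, whereas $-cm\theta^\star=-c/3$. So the estimate
$\dot U<\tilde LU-cm\theta^\star$ used there fails near $t=2/c$. Theorem
\ref{main} covers such solutions, with its own constants in place of those
derived from that estimate.
\end{remark}

\section{Networks with heterogeneous nodes}

The same estimate applies when the nodes and the target obey different
equations. Let $\dot s(t)=f_0(s(t))$ and
\begin{align}\label{hetero}
\dot x_i(t)=f_i(x_i(t))+c\,\frac{y_i(t)}{\|y_i(t)\|},\qquad i=1,\dots,m,
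\end{align}
with solutions understood as in Definition \ref{solution}.

\begin{theorem}\label{second}
Let the network be rooted at node $1$. Let $x(t)$, $t\ge0$, be a solution of
(\ref{hetero}) with
\begin{align}\label{mismatch}
\|f_i(x_i(t))-f_0(s(t))\|\le L\|x_i(t)-s(t)\|+B
\end{align}
for all $i$ and $t$, where $L>0$ and $B\ge0$. If
\begin{align*}
\beta:=\frac{c\gamma}{K}-\frac{B}{\min_{1\le i\le m}w_i}>LV(0),
\end{align*}
then $x_i(t)=s(t)$ for all $i$ and all $t\ge T$, where $T$ is given by
(\ref{time}) with $\alpha=1$.
\end{theorem}

\noindent{\bf Proof}~~Relations (\ref{touch}) and (\ref{inward}) do not involve
the dynamics. In (\ref{key}), the drift term becomes
$\sigma^T(f_i(x_i)-f_0(s))/w_i\le LV+B/w_i$. Hence $\dot V\le LV-\beta$ almost
everywhere on $\{V>0\}$, and the integration is unchanged. \qed

Theorem 2 of \cite{CLL} concerns bounded functions $f_0,\dots,f_m$, say
$\|f_k\|\le M$. In that case (\ref{mismatch}) holds with $B=2M$ and every
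$L>0$. Letting $L\to0$, we find that any $c$ with $\beta>0$ gives
synchronization by time $V(0)/\beta$. For bounded dynamics, therefore, no
Lipschitz bound is needed, and one gain works for all initial states.

\section{Conclusions}

For a network rooted at the pinned node, the finite time synchronization
results of \cite{CLL} follow from one relation, (\ref{touch}). Varying the node
in it shows that the input at the largest weighted error is nonzero and reduces
that error. Varying the time shows that this node alone determines $\dot V$.
Under the stated bounds on the dynamics and the gain, this settles the
discontinuous, continuous and heterogeneous cases, sliding motions included,
with explicit bounds on the settling time.

\end{document}
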